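# Turnover along the Frontier of Model Uncertainty: Sharp Bounds for Long-Only Portfolios with Ambiguous Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract** In the penalized moment-based model of Li and Kwon, an investor traces a frontier of portfolios by varying the penalty on moment discrepancy. We determine how much trading this can require for long-only portfolios, when the means are known and equal and covariance discrepancy is penalized linearly in the spectral norm. For $n$ assets and a reference covariance with condition number at most $\kappa$, where $2\le\kappa\le2^n$, the worst-case total turnover has order exactly $\sqrt{n\log(1+\kappa/n)}$. In particular, it has order $\sqrt\kappa$ for $\kappa\le n$, although the concentration of the portfolio changes monotonically. In that range the worst case falls to order $\log^2\kappa$ if every asset is always held. For one-factor markets with equal residual variances, the sharp dimension-free order is $\log\kappa$.

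**Keywords** Portfolio selection · Model uncertainty · Penalty method · Turnover · Regularization path

## 1 Introduction

An investor who distrusts an estimated covariance matrix must decide how much to distrust it. Li and Kwon [14] express this decision through a penalty, charging each alternative model for the distance of its moments from a reference region. Varying the penalty generates an efficient frontier with respect to model uncertainty. Their Theorem 4 states that the selected ambiguity radius and the associated worst-case loss vary monotonically with the penalty. Their Section 5.1 adds a three-asset example in which covariance discrepancy is bounded by multiples of the identity, and the portfolio diversifies steadily as the penalty falls.

We ask how far this regularity extends to the holdings themselves. If every weight moved monotonically, the total amount bought and sold along the frontier would be at most twice the investor's wealth. We call this amount the turnover of the frontier. We study it in the simplest instance of the model, with known equal means, no short sales and one penalty parameter.

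This frontier is also familiar outside robust optimization. It consists of the long-only minimum-variance portfolios obtained by shrinking the covariance toward the identity, as in Ledoit and Wolf [13]. Jagannathan and Ma [12] and DeMiguel et al. [5] relate such shrinkage to weight constraints. Pflug, Pichler, and Wozabal [17] explain why equal weights emerge under high ambiguity, and Ovalle et al. [16] examine the fragility and turnover of minimum-variance portfolios under estimation error.

The closest work concerns regularization paths. Gärtner, Jaggi, and Maria [7] and Mairal and Yu [15] construct paths with exponentially many pieces. A count of pieces gives no lower bound on turnover, since the pieces can be short. Torralba [18] and Bolte and Pauwels [2] construct Tikhonov paths of infinite length, for convex functions that are not quadratic. Gupta, Balakrishnan, and Ramdas [10] show that gradient flow on a quadratic has worst-case relative Euclidean length $\Theta(\min\{\sqrt n,\sqrt{\log\kappa}\})$. For linear costs on the simplex, González-Sanz, Nutz, and Riveros Valdevenito [8] prove that the supports along the quadratically regularized path are nested.

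Our main result is that the worst-case turnover is $\Theta(\sqrt{n\log(1+\kappa/n)})$ for $2\le\kappa\le2^n$. The lower bound is the substantial part. It cannot come from a long Euclidean path alone, since for $\kappa\le n$ the Euclidean length is less than $2$. Instead, a large group of assets is repeatedly bought and sold while the covariance remains well conditioned. We also give sharp bounds for frontiers that never drop an asset (when $\kappa\le n$) and for one-factor markets with equal residual variances. The lower bounds apply to any version of the model that contains our instance. The upper bounds are proved for this instance only.

The construction combines a zigzag, as in [2, 18], with a folding polytope. Related polytopes appear in Ben-Tal and Nemirovski [1] and among the Klee–Minty cubes of Gärtner et al. [6]. Geometrically weighted sums of folds appear in Yarotsky [19]. Our contribution is to realize the folds in a market while controlling both the number of assets and the condition number to the optimal order.

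Section 2 defines the frontier, and Section 3 proves the main theorem. Section 4 treats the two restricted classes of markets. Three supporting proofs are in the appendix.

## 2 A Penalized Model and Its Frontier

Throughout, $\Delta_n=\{x\ge0:\mathbf 1^Tx=1\}$ and $u=\mathbf 1/n$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and logarithms are natural unless indicated.

### 2.1 Motivation

Let $\Sigma\succ0$ be the reference covariance of the returns $w$, measured relative to their common mean. For a penalty $k>0$, the investor solves

$$
(P_k)\qquad \min_{x\in\Delta_n}\ \sup_{\gamma\ge0,\ Q}\left\{E_Q[\max(-w^Tx,0)]-k\gamma\ :\ E_Q[w]=0,\ \|\mathrm{Cov}_Q(w)-\Sigma\|\le\gamma\right\}.
$$

This is problem $(P_p)$ of [14] with a singleton confidence region and no mean ambiguity. A hard upper bound on $\gamma$, as imposed there, only truncates the frontier. Define

$$
x(\gamma)=\arg\min_{x\in\Delta_n}x^T(\Sigma+\gamma I)x,\qquad\gamma\ge0.
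$$

**Proposition 1** *Problem $(P_k)$ is equivalent to*

$$
\min_{x\in\Delta_n}\ \sup_{\gamma\ge0}\ \tfrac12\sqrt{x^T(\Sigma+\gamma I)x}-k\gamma. \tag{1}
$$

*Its unique optimal portfolio is $x(\gamma_k)$, where $k\mapsto\gamma_k$ is continuous, nonincreasing and onto $[0,\infty)$.*

*Proof* See appendix.

**Remark 1** In (1), multiplying $\Sigma$ by $\lambda$ has the same effect on the portfolio as multiplying $k$ by $\sqrt\lambda$. An investor who keeps the penalty fixed therefore trades along the frontier when overall volatility drifts in one direction.

### 2.2 Turnover of the Frontier

The *turnover* is

$$
\tau(\Sigma)=\sup_{0\le\gamma_0<\dots<\gamma_N}\ \sum_{j=1}^N\|x(\gamma_j)-x(\gamma_{j-1})\|_1 .
$$

Let $T(n,\kappa)$ be its supremum over markets with $n$ assets and condition number at most $\kappa$. Rescaling $\Sigma$ does not change $\tau$, so we assume $I\preceq\Sigma\preceq\kappa I$.

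**Lemma 1** *Let $\gamma<\gamma'$, $x=x(\gamma)$, $x'=x(\gamma')$, $s=\log(1+\gamma)$ and $s'=\log(1+\gamma')$. Then*

$$
\|x-x'\|^2\le\frac{s'-s}{2}\left(\|x\|^2-\|x'\|^2\right),\qquad
\frac1n\le\|x\|^2\le\frac{\kappa+\gamma}{n(1+\gamma)}. \tag{2}
$$

*Proof* Put $D=x-x'$. Adding the first-order optimality inequalities at $x$ and $x'$ gives

$$
(\gamma'-\gamma)\,x'^TD\ge D^T(\Sigma+\gamma I)D\ge(1+\gamma)\|D\|^2.
$$

Hence $\|x\|^2-\|x'\|^2=2x'^TD+\|D\|^2\ge\coth\big((s'-s)/2\big)\|D\|^2$, which implies the first claim. The second follows from $(1+\gamma)\|x\|^2\le u^T(\Sigma+\gamma I)u$. ∎

Thus the frontier is continuous, and the concentration $\|x(\gamma)\|^2$ decreases to $1/n$. In this sense the diversification observed in [14] always holds for $(P_k)$. The next lemma allows us to add assets to an example.

**Lemma 2** *Let $I\preceq\Sigma'\preceq\kappa I$ have order $n'\le n$. There is $I\preceq\Sigma\preceq\kappa I$ of order $n$ with $\tau(\Sigma)\ge\tau(\Sigma')/2$. If all weights stay positive along the frontier of $\Sigma'$, the same holds for $\Sigma$.*

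*Proof* See appendix.

**Example 1** For $\Sigma'=\mathrm{diag}(1,2)$ the frontier runs from $(2/3,1/3)$ to $(1/2,1/2)$. So for all $n,\kappa\ge2$ there is a market with positive weights throughout and turnover at least $1/6$.

## 3 Worst-Case Turnover

**Theorem 1** *There is an absolute constant $c_0>0$ such that, for $n\ge2$ and $2\le\kappa\le2^n$,*

$$
c_0\sqrt{n\log(1+\kappa/n)}\ \le\ T(n,\kappa)\ \le\ 3\sqrt{n\log(1+\kappa/n)} .
$$

*The upper bound holds for every $\kappa\ge1$.*

We prove the upper bound first. We then show that a market can imitate a regularized linear program, and construct a program whose solution oscillates.

### 3.1 Upper Bound via Optimality Conditions

By (2) and the Cauchy–Schwarz inequality, the turnover while $\log(1+\gamma)$ runs through $[s,s']$ is at most

$$
\sqrt{\tfrac12(s'-s)\min\{n,\kappa e^{-s}\}}. \tag{3}
$$

The Euclidean length obeys the same bound divided by $\sqrt n$. Let $s_0=\max\{0,\log(\kappa/n)\}$. Applying (3) to $[0,s_0]$ and to the subsequent unit intervals gives

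$$
\tau(\Sigma)\le\sqrt{ns_0/2}+1.8\sqrt{\min\{n,\kappa\}}.
$$

Since $s_0\le\log(1+\kappa/n)$ and $\min\{n,\kappa\}\le n\log(1+\kappa/n)/\log2$, the upper bound follows.

### 3.2 From Linear Programs to Markets

For $c\in\mathbb R^d$ and a nonempty polytope $Z=\{z\ge0:Bz=b\}$, write

$$
z(\theta)=\arg\min_{z\in Z}\ 2c^Tz+\theta\|z\|^2,\qquad\theta>0 .
$$

This path is continuous, by strict convexity.

**Lemma 3** *Suppose that $\|c\|\le\Gamma$, $\|(B,-b)\|\le\Gamma$ and $1\le\theta_0<\dots<\theta_N\le\Gamma$. Suppose also that each $z_j=z(\theta_j)$ satisfies $\|z_j\|_1\le5$ and*

$$
(c+\theta_jz_j)^T(z-z_j)\ge-\Gamma\|Bz-b\|\qquad\text{for all }z\ge0. \tag{4}
$$

*Then there are a market with $n=(10^5+1)d+1$ assets and radii $0\le\gamma_0<\dots<\gamma_N$ such that:*

- *$I\preceq\Sigma\preceq2\cdot10^7n\Gamma^6I$;*
- *the rank of $\Sigma-I$ is at most the number of rows of $B$ plus two;*
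- *the first $d$ coordinates of $x(\gamma_j)$ are within $\ell_1$-distance $0.01$ of $z_j/10$.*

*Proof* Set $R=10^5d$, $W=4\Gamma^4R$ and $K=13\cdot10^6\Gamma^2$. Write $x=(z,a,\rho)\in\mathbb R^d\times\mathbb R\times\mathbb R^R$. The weight $a$ sets the scale of the program, and $\rho$ absorbs unused wealth. Define $\Sigma$ by

$$
x^T\Sigma x=\|x\|^2+(c^Tz+6\Gamma a)^2+W\|Bz-ab\|^2+K\left(a-\mathbf 1^Tx/10\right)^2 .
$$

Its norm is at most $1+37\Gamma^2+W\Gamma^2+Kn$, and the first two claims follow.

Let $\ell_j=c^Tz_j+6\Gamma\in[\Gamma,11\Gamma]$. Comparing the objectives $2c^Tz/\theta+\|z\|^2$ at two values of $\theta$ shows that $\ell_j$ is nondecreasing in $j$. Hence $1+\gamma_j:=\theta_j\ell_j$ is increasing and lies in $[1,11\Gamma^2]$.

Fix $j$, and put $\eta=1+\gamma_j$ and $H(x)=x^T(\Sigma+\gamma_jI)x$. For $0\le a\le1/6$, let $\hat x(a)\in\Delta_n$ begin with $(az_j,a)$ and spread the remaining wealth equally over the last $R$ assets.

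Now let $(z,a,\rho)=x(\gamma_j)$. Since $H(\hat x(1/10))\le13\Gamma^2$, we have $|a-1/10|\le10^{-3}$. Put $D=z-az_j$ and $r=\|Bz-ab\|$. Comparison with $\hat x(a)$, at this same value of $a$, gives

$$
0\ge H(x(\gamma_j))-H(\hat x(a))\ge\eta\|D\|^2+2a\ell_j(c+\theta_jz_j)^TD+Wr^2-\eta/R .
$$

Applying (4) to $z/a$ gives $(c+\theta_jz_j)^TD\ge-\Gamma r$. As $a\ell_j\le2\Gamma$, the two middle terms sum to at least $Wr^2-4\Gamma^2r\ge-1/R$. Therefore $\|D\|^2\le2/R$, and

$$
\|z-z_j/10\|_1\le\sqrt{2d/R}+5\cdot10^{-3}\le0.01 .\qquad∎
$$

### 3.3 Lower Bound via Folding

Fix integers $L,m\ge1$. Put $\varphi_l(t)=\min\{t,2^{1-l}-t\}$ and

$$
Y=\{(y_0,\dots,y_m)\ge0:\ y_l\le\varphi_l(y_{l-1}),\ l=1,\dots,m\}.
$$

On $Y$ we have $y_l\le2^{-l}$ for all $l$, and $y_l\le\min\{y_0,1-y_0\}$ for $l\ge1$. Call $y$ *folded* if $y_l=\varphi_l(y_{l-1})$ for every $l\ge1$. In that case $y_m$ is the distance from $y_0$ to $2^{1-m}\mathbb Z$. So $2^my_m$ alternates between $0$ and $1$ as $y_0$ passes through the multiples of $2^{-m}$.

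Our program has $L$ blocks $y^1,\dots,y^L\in Y$, which will move one after another. Set

$$
\varepsilon_l=\frac{(3/4)^l}{20L},\quad g=100L4^m,\quad\beta_i=3\cdot9^{i-1},\quad\omega_0=3,\quad\omega_l=2^{-l}+3^{-l}\ \ (l\ge1).
$$

The vector $z\ge0$ has the following coordinates:

- for each block $i$, the *level-$l$ coordinates* $\varepsilon_ly^i_l$ for $0\le l\le m$, and $\varepsilon_lp^i_l$, $\varepsilon_lq^i_l$ for $1\le l\le m$;
- a scalar $t$;
- a group $\zeta\in\mathbb R^g$.

Thus $d\le102L4^m$. The system $Bz-b=0$ consists of the following $2mL+2$ equations, scaled as written:

$$
\begin{aligned}
\varepsilon_l\,(y^i_l+p^i_l-y^i_{l-1})&=0,&\qquad \varepsilon_l\,(y^i_l+q^i_l+y^i_{l-1}-2^{1-l})&=0,\\
\varepsilon_0\Big(Lt-L-\sum_iy^i_0\Big)&=0,&\qquad \varepsilon_m\Big(2^{-m}\mathbf 1^T\zeta-\sum_iy^i_m\Big)&=0.
\end{aligned} \tag{5}
$$

They say that $y^i\in Y$ with slacks $p^i,q^i$, that $t=1+L^{-1}\sum_iy_0^i\in[1,2]$, and that the group has total $U:=\mathbf 1^T\zeta=2^m\sum_iy^i_m$. The cost is defined by

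$$
2c^Tz=-\frac1L\sum_{i=1}^L\beta_if(y^i),\qquad f(y)=\sum_{l=0}^m\omega_ly_l .
$$

**Lemma 4** *At $z(\theta)$, block $i$ equals $(1,0,\dots,0)$ if $\theta\le9^{i-1}$, equals $0$ if $\theta\ge9^i$, and is folded if $9^{i-1}\le\theta\le9^i$.*

*Proof* The coordinates of $\zeta$ are equal at the optimum. After multiplication by $L$, the objective on $Y^L$ is

$$
-\sum_i\beta_if(y^i)+\theta\Big[Lt^2+\frac{LU^2}{g}+\sum_ih(y^i)\Big], \tag{6}
$$

where $h(y)=L\sum_{l\ge0}\varepsilon_l^2y_l^2+L\sum_{l\ge1}\varepsilon_l^2(p_l^2+q_l^2)$. The derivative of $Lt^2$ in $y_0^i$ lies in $[2,4]$. On $Y$ we have $y_l+p_l+q_l\le2^{1-l}$ and $p_{l+1}+q_{l+1}\le2^{-l}$, so

$$
|\partial h/\partial y_l|\le6L\varepsilon_l^22^{-l}\le0.015\cdot3^{-l}.
$$

Summed over $l\ge j$, these bounds total less than $3^{-j}/40$. Note also that $\sum_{l\ge1}\omega_l<3/2$. Write $y=y^i$.

Suppose that $\theta\le\beta_i/3$, and put $\delta=1-y_0$. Replacing $y$ by $(1,0,\dots,0)$ moves each coordinate by at most $\delta$ and does not increase $U$. It lowers the linear part of (6) by at least $1.5\beta_i\delta\ge4.5\theta\delta$, and raises the bracket by at most $(4+1/40)\delta$. Hence $\delta=0$ at the optimum.

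Suppose that $\theta\ge3\beta_i$. Replacing $y$ by $0$ raises the linear part by at most $4.5\beta_iy_0\le1.5\theta y_0$, and lowers the bracket by at least $(2-1/40)y_0$. Hence $y=0$.

Finally, let $9^{i-1}\le\theta\le9^i$. The other blocks fall under the first two cases, so $U=2^my_m\le1$. Put $e_l=\varphi_l(y_{l-1})-y_l\ge0$, and let $\bar y$ be the folded point with $\bar y_0=y_0$. Each $\varphi_l$ is 1-Lipschitz, so

$$
|\bar y_l-y_l|\le\sum_{j\le l}e_j,\qquad\bar y_l-y_l\ge e_l-\sum_{j<l}e_j .
$$

It follows that

$$
f(\bar y)-f(y)\ge\sum_{j=1}^me_j\Big(\omega_j-\sum_{l=j+1}^m\omega_l\Big)\ge\sum_{j=1}^me_j\left(2^{-m}+3^{-j}/2\right).
$$

The derivative of $LU^2/g$ in $y_m$ lies in $[0,2^{-m}/50]$. Replacing $y$ by $\bar y$ therefore raises the bracket by at most $\sum_je_j(2^{-m}/50+3^{-j}/40)$. Since $\theta\le3\beta_i$, optimality forces every $e_j$ to vanish. ∎

The next estimate is what makes the construction sharp: its constant does not depend on $m$.

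**Lemma 5** *Let $\Gamma=10^{L+4}$. The program satisfies $\|c\|\le\Gamma$ and $\|(B,-b)\|\le\Gamma$. For every $\theta\in[1,9^L]$, the point $z(\theta)$ satisfies $\|z(\theta)\|_1\le5$ and inequality (4).*

*Proof* See appendix.

**Corollary 1** *There is an absolute constant $C\ge1$ such that, for all integers $L,m\ge1$, some market with at most $CL4^m$ assets satisfies*

$$
I\preceq\Sigma\preceq C^L4^mI,\qquad\mathrm{rank}(\Sigma-I)\le2mL+4,\qquad\tau(\Sigma)\ge0.08\,L2^m .
$$

*Along its frontier, a fixed group of assets passes at least $L2^m$ times between holding at most 1% and at least 9% of wealth.*

*Proof* On $[9^{i-1},9^i]$, the coordinate $y^i_0$ moves continuously from $1$ to $0$. Select the endpoints of this interval and the first values of $\theta$ at which $y_0^i=1-j2^{-m}$, for $0<j<2^m$. Over all blocks this gives $L2^m+1$ increasing values of $\theta$. By Lemma 4, $U$ alternates between $0$ and $1$ at these values. Now apply Lemmas 5 and 3. ∎

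*Proof of the lower bound in Theorem 1* Put $\nu=\min\{n,\kappa\}$ and $\Lambda=\max\{1,\log(\kappa/n)\}$. Then $n\log(1+\kappa/n)\le2\nu\Lambda$, and $\kappa\le2^n$ gives $\Lambda\le\nu$. If $\nu<8C$, Example 1 suffices.

Otherwise let $L=\lceil\Lambda/(8C)\rceil$, so that $4CL\le\Lambda/2+4C\le\nu$. Let $m\ge1$ be the largest integer with $CL4^m\le\nu$. The market of Corollary 1 has at most $n$ assets and condition number at most $C^{L-1}\nu$. This is at most $\kappa$ when $L=1$. When $L\ge2$, we have $\kappa=\nu e^\Lambda$ and $C^{L-1}\le e^{\Lambda/8}$, so the same conclusion holds. Finally,

$$
(L2^m)^2=L\cdot L4^m\ge\frac{\Lambda}{8C}\cdot\frac{\nu}{4C}.
$$

Lemma 2 completes the proof. ∎

## 4 Variations and Extensions

In this section we examine which features of a market are responsible for large turnover.

### 4.1 Frontiers with Few Changes of Holdings

Say that a frontier has at most $J$ *changes* if $J$ points cut $[0,\infty)$ into intervals on whose interiors the support of $x(\gamma)$ is constant.

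**Theorem 2** *If the condition number is at most $\kappa$, where $\kappa\ge2$, and the frontier has at most $J$ changes, then*

$$
\tau(\Sigma)\le(J+\lceil\log_2\kappa\rceil)(5\lceil\log\kappa\rceil+1)+2 .
$$

*For $2\le\kappa\le n$, the worst-case turnover among frontiers with all weights positive is $\Theta(\log^2\kappa)$.*

Turnover of order $\sqrt\kappa$ therefore requires $\Omega(\sqrt\kappa/\log\kappa)$ changes as $\kappa\to\infty$. The proof uses two classical tools [3]. One is the family of Chebyshev rational functions. The other is Bernstein's inequality: a real polynomial $P$ of degree at most $D$ with $|P|\le1$ on $[-1,1]$ satisfies $|P'(t)|\le D/\sqrt{1-t^2}$ on $(-1,1)$.

*Proof of the upper bound* By (3), the range $1+\gamma\ge\kappa$ contributes at most $2$. Cut the remaining range at the changes and wherever $1+\gamma$ is a power of two. This gives at most $J+\lceil\log_2\kappa\rceil$ intervals $[\bar\gamma-r,\bar\gamma+r]$, each with $r\le(1+\bar\gamma)/3$.

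Consider one interval, with support $S$ and equal-weight portfolio $u_S$. Let $\Pi$ be the orthogonal projection onto the vectors supported on $S$ with sum zero. Let $A\succeq I$ be the compression of $\Sigma$ to that subspace. On the interval, $x(\gamma)=u_S-(A+\gamma I)^{-1}\Pi\Sigma u_S$. Hence

$$
x(\bar\gamma+rt)=u_S+\sum_{j\ge0}(-t)^j\left[r(A+\bar\gamma I)^{-1}\right]^j\left(x(\bar\gamma)-u_S\right),\qquad|t|\le1 .
$$

By (2), $\|x(\bar\gamma)-u_S\|\le\sqrt{\kappa/n}$. The $j$th coefficient therefore has $\ell_1$-norm at most $\sqrt\kappa\,3^{-j}$.

The coefficients beyond degree $D=\lceil\log\kappa\rceil$ have total norm at most $1/2$, so these terms contribute variation at most $1$. The rest is a polynomial of degree at most $D$ whose $\ell_1$-norm is at most $3/2$ on $[-1,1]$. Bernstein's inequality, applied to its inner products with sign vectors, bounds its variation by $3\pi D/2\le5D$. ∎

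*Proof of the lower bound* Fix an integer $D\ge1$. Put $M=D^2$, $\lambda_j=e^{j/D}$ and $a_j=\sqrt{\lambda_j}$ for $1\le j\le M$. The function

$$
\psi(\gamma)=\sin^2\Big(\sum_{j=1}^M\arctan\frac{a_j}{\sqrt\gamma}\Big)
$$

takes values in $[0,1]$ and has total variation $M$ on $(0,\infty)$. It equals $P(\sqrt\gamma)^2/\prod_j(\gamma+\lambda_j)$, where

$$
P(t)=\frac{\prod_j(t+\mathrm ia_j)-\prod_j(t-\mathrm ia_j)}{2\mathrm i}
$$

has degree $M-1$ and is even or odd. Thus $\psi(\gamma)=\sum_jr_j/(\gamma+\lambda_j)$ for real $r_j$. Taking residues and using $\int_0^\infty\log\coth t\,dt=\pi^2/8$, we obtain

$$
|r_j|=\lambda_j\prod_{l\ne j}\frac{a_l+a_j}{|a_l-a_j|}=\lambda_j\prod_{l\ne j}\coth\frac{|l-j|}{4D}\le e^{(1+\pi^2)D}\le e^{11D}.
$$

Set $g=\lceil e^{30D}\rceil$, $n'=M+2g$, $b=1/(8M)$ and $\alpha_j=Mr_j/\sqrt{2g}$. Define the $M\times M$ matrix

$$
F=\left(I+\mathbf 1\mathbf 1^T/(2g)\right)^{-1/2}\left(I-\alpha\alpha^T\right)^{1/2}.
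$$

It satisfies $\|F-I\|\le M/(2g)+\|\alpha\|^2\le D^6e^{-8D}$. The map

$$
E\xi=\left(F\xi,\ \Big(-\frac{\mathbf 1^TF\xi}{2g}+\frac{\alpha^T\xi}{\sqrt{2g}}\Big)\mathbf 1_g,\ \Big(-\frac{\mathbf 1^TF\xi}{2g}-\frac{\alpha^T\xi}{\sqrt{2g}}\Big)\mathbf 1_g\right)
$$

is an isometry from $\mathbb R^M$ into the vectors of $\mathbb R^{n'}$ with sum zero. Define

$$
x^T\Sigma'x=\|x\|^2+\sum_{j=1}^M(\lambda_j-1)\Big((E^Tx)_j-\frac{b\,\mathbf 1^Tx}{\lambda_j-1}\Big)^2 .
$$

Since $\lambda_j-1\ge1/D$, we have $\|\Sigma'\|\le2e^D+2n'b^2MD\le n'\le e^{31D}$.

On the hyperplane $\mathbf 1^Tx=1$, the minimizer of $x^T(\Sigma'+\gamma I)x$ is $\mathbf 1/n'+E\xi$, where $\xi_j=b/(\lambda_j+\gamma)$. We check that it is positive, and hence equals $x(\gamma)$. The $\xi_j$ differ by a factor of at most $e^D$, so

$$
\|F\xi-\xi\|_\infty\le D^7e^{-7D}\min_j\xi_j\le\min_j\xi_j .
$$

Thus $0\le F\xi\le2\xi$ and $\mathbf 1^TF\xi\le1/4$. Also $\alpha^T\xi/\sqrt{2g}=\psi(\gamma)/(16g)$. The first $M$ weights are at least $1/n'$. The others are at least $1/n'-3/(16g)$, which is positive because $n'\le4g$.

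The total weights of the two groups of size $g$ differ by $\psi(\gamma)/8$, so $\tau(\Sigma')\ge D^2/8$. Take $D=\lfloor(\log\kappa)/31\rfloor$ and apply Lemma 2. If this value is zero, use Example 1. ∎

### 4.2 Factor Models

Li and Kwon [14] also consider reference covariances generated by factors. With equal residual variances, these take the form $\Sigma=I+VV^T$. Corollary 1 with $L=1$ shows that $O(\log\kappa)$ factors already suffice for turnover of order $\sqrt\kappa$.

A single factor behaves differently. The proof uses the threshold form of the long-only solution, for which see Clarke, de Silva, and Thorley [4] and the recent treatments [9, 11].

**Theorem 3** *If $\Sigma=I+vv^T$ and $\kappa=1+\|v\|^2$, then $\tau(\Sigma)\le2+2\log\kappa$. For every integer $D\ge1$, some such market with $2^D$ assets has $\kappa\le8^D$ and $\tau(\Sigma)\ge(D-1)/2$.*

*Proof* If $v^Tx(\gamma)=0$ for some $\gamma$, the optimality conditions give $x(\gamma)=u$, and the frontier is constant. Otherwise we may assume that $v^Tx(\gamma)>0$ throughout. The optimality conditions then give a threshold $\theta$ with

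$$
x_i\propto(\theta-v_i)_+,\qquad1+\gamma=\sum_iv_i(\theta-v_i)_+ .
$$

Wherever the last sum is positive, both $\theta$ and $\sum_{v_i<\theta}v_i$ are positive. The sum is therefore strictly increasing from that point on, so $\theta$ increases with $\gamma$ and the support only grows.

While the support is $S$, the portfolio moves straight toward $u_S$, and the turnover equals the decrease in $\|x-u_S\|_1$. This distance starts at no more than $2$. Adding one asset to $S$ raises it by at most $2/(|S|+1)$. By (2), the initial support has at least $n/\kappa$ assets. Summing gives the upper bound.

For the example, take $v_i=i$. Then $\theta=2$ at $\gamma=0$. For $1\le j<D$, the assets with $i\ge2^j$ have total weight $0$ at $\theta=2^j$ and at least $1/4$ at $\theta=2^{j+1}$. Each such step contributes turnover at least $1/2$. ∎

## 5 Conclusion and Future Work

In the instance studied here, the radius and the concentration of the portfolio are monotone in the penalty, but the holdings can oscillate. For $2\le\kappa\le2^n$, the best general guarantee on their total movement has order $\sqrt{n\log(1+\kappa/n)}$. We have not optimized the constants in the lower bounds. They are very small, so the examples establish growth rates and do not predict turnover in typical data.

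Some restriction on $\kappa$ is necessary in Theorem 1. By Cramer's rule, each weight is piecewise rational in $\gamma$, with the degrees and the number of pieces bounded in terms of $n$. Hence $T(n,\kappa)$ is bounded for fixed $n$. We have not determined how far beyond $2^n$ the formula remains sharp. We also leave open the sharp rate for a fixed number of factors greater than one, and the corresponding upper bounds for unequal means.

## A Appendix

### A.1 Proof of Proposition 1

A variable $X$ with mean zero satisfies $E\max(-X,0)=\frac12E|X|\le\frac12\sqrt{\mathrm{Var}X}$. At radius $\gamma$, the variance of $w^Tx$ is at most $x^TSx$, where $S=\Sigma+\gamma I$. Both bounds are attained by

$$
w=\sigma\,Sx/\sqrt{x^TSx}+w',
$$

where $\sigma$ is a uniform random sign and $w'$ is an independent centered Gaussian vector with covariance $S-Sxx^TS/(x^TSx)$. This proves (1).

The objective in (1) is concave in $\gamma$. Its derivative in $\gamma$ at $(x(\gamma),\gamma)$ is $\chi(\gamma)-k$, where

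$$
\chi(\gamma)=\frac{\|x(\gamma)\|^2}{4\sqrt{x(\gamma)^T(\Sigma+\gamma I)x(\gamma)}} .
$$

By Lemma 1, $\chi$ is continuous and strictly decreasing to zero. Set $\gamma_k=\chi^{-1}(k)$ if $k\le\chi(0)$, and $\gamma_k=0$ otherwise. Then $(x(\gamma_k),\gamma_k)$ is a saddle point. Every optimal portfolio must minimize the objective at $\gamma_k$, and so equals $x(\gamma_k)$. ∎

### A.2 Proof of Lemma 2

Write $n=qn'+r$ with $0\le r<n'$. Let $\Sigma$ be block diagonal, with $q$ copies of $\Sigma'$ and one block $\kappa I_r$. The optimal portfolio uses the optimal portfolio of each block, and allocates wealth in inverse proportion to the blocks' optimal values.

Each copy has value at most $(\kappa+\gamma)/n'$. The last block, if present, has value $(\kappa+\gamma)/r$. Thus the copies receive total weight $\pi\ge1/2$. Consider two radii, with total weights $\pi,\tilde\pi$ and with optimal portfolios $y,\tilde y$ for $\Sigma'$. The distance between the full portfolios is

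$$
\|\pi y-\tilde\pi\tilde y\|_1+|\pi-\tilde\pi|\ge\pi\|y-\tilde y\|_1\ge\tfrac12\|y-\tilde y\|_1 .
$$

Every block receives positive weight, which gives the last claim. ∎

### A.3 Proof of Lemma 5

In the coordinates $z$, the first $2mL$ equations of (5) have absolute row sums at most $3$ and absolute column sums at most $4$. Their matrix thus has norm at most $\sqrt{12}$. Each remaining row has norm at most $\sqrt{L+1}$, and $\|b\|\le1$. Hence $\|(B,-b)\|\le\Gamma$.

The entry of $c$ at $\varepsilon_ly_l^i$ has modulus $10\beta_i\omega_l(4/3)^l\le10\cdot9^i(2/3)^l$, so $\|c\|\le\Gamma$.

Let $1\le\theta\le9^L$. Lemma 4 gives $U\le1$ at $z(\theta)$, and therefore

$$
\|z(\theta)\|_1\le L\sum_l\varepsilon_l2^{1-l}+2+1<5 .
$$

Put $G=c+\theta z(\theta)$. Its entries have modulus at most $11\cdot9^L(2/3)^l$ at level $l$, at most $2\cdot9^L$ at $t$, and at most $9^L/g$ on $\zeta$.

Now take any $z\ge0$, and let $r=\|Bz-b\|$. We construct a nearby point $z'\in Z$. In each block, (5) and nonnegativity give

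$$
y_l\le\varphi_l(y_{l-1})+r/\varepsilon_l,\qquad y_0\le1+r/\varepsilon_1 .
$$

Define $y'_0=\min\{y_0,1\}$ and $y'_l=\min\{y_l,\varphi_l(y'_{l-1})\}$. Then $y'\in Y$. Since $4/\varepsilon_{l-1}=3/\varepsilon_l$, induction gives

$$
0\le y_l-y'_l\le4r/\varepsilon_l .
$$

Determine $p'$, $q'$, $t'$ and the group total $U'$ from (5). Every level-$l$ coordinate of $z$ then changes by at most $8r$. Moreover,

$$
|t-t'|\le\frac{(1+4L)r}{L\varepsilon_0}\le100Lr,\qquad|\mathbf 1^T\zeta-U'|\le\frac{2^m(1+4L)r}{\varepsilon_m}\le Lgr .
$$

Choose $\zeta'\ge0$ with total $U'$ and $\|\zeta-\zeta'\|_1=|\mathbf 1^T\zeta-U'|$. This completes the definition of $z'$. There are at most $3L$ coordinates at each level, so

$$
|G^T(z-z')|\le9^Lr\Big(3L\cdot8\cdot11\sum_{l\ge0}(2/3)^l+200L+L\Big)\le1000L9^Lr\le\Gamma r .
$$

Optimality gives $G^T(z'-z(\theta))\ge0$, and (4) follows. ∎
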